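# Stationary GARMA-GARCH Models with Unit and Explosive Autoregressive Roots

Claude

*Autonomous unpublished manuscript*

## Abstract

A GARMA-GARCH model specifies an ARMA equation for the conditional mean of a transformed time series and a GARCH equation for its conditional variance. The stationarity theorems of Zheng, Xiao and Chen (2021) assume that the autoregressive part is stable. We study how far this assumption can be relaxed. For the Gamma distribution with a power link we find the exact stationarity region, boundaries included. The orders are arbitrary, subject to positive coefficients, a lagged variance term and a bound on the moving average part. The region contains arbitrarily explosive mean equations: a root $\rho>1$ is admissible exactly when the volatility of the associated Gaussian GARCH model explodes faster than $\rho^t$. A second example has an explosive root and symmetric log-concave innovations. In the opposite direction, barring common ARMA factors, the logarithm of the product of the moduli of the explosive roots is a lower bound for the mean relative entropy of the innovations with respect to the normal law. For the logit-Beta model this product is therefore at most $\sqrt{2\pi/\mathrm e}$. The log-Gamma and skew Student-$t$ models admit no such unit or explosive root.

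*Keywords:* Generalized ARMA model; Semi-strong GARCH; Strict stationarity; Explosive root; Lyapunov exponent; Relative entropy

## 1 Introduction

For an ARMA-GARCH model with i.i.d. standardized innovations, stationarity is examined one equation at a time. The variance equation needs a negative Lyapunov exponent (Nelson, 1990; Bougerol and Picard, 1992). The mean equation is then solved under the *root condition*, which says that the autoregressive polynomial has no zero in the closed unit disc. Meitz and Saikkonen (2008) give stability conditions for nonlinear versions. Linton, Pan and Wang (2010) and Kandji (2023) treat the variance equation when the innovations are a given stationary ergodic sequence.

The GARMA models of Benjamin, Rigby and Stasinopoulos (2003) and Zheng, Xiao and Chen (2015) start instead from a family of conditional distributions. Zheng, Xiao and Chen (2021), henceforth ZXC, added a GARCH equation. They proposed log-Gamma, logit-Beta and generalized hyperbolic skew Student-$t$ (GHSST) versions. Their two stationarity theorems combine a matrix condition on the GARCH coefficients with the root condition. The recent bounded GARCH model of Barreto-Souza (2026) is likewise studied under a contraction condition.

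In the ZXC framework, however, the shape of the innovation is determined by the current mean and variance. The two equations can interact through this shape. We show that the interaction can make two unstable equations produce a stationary process, and we bound its strength.

Our first result concerns the Gamma distribution with link $y^\lambda$, under the coefficient restrictions of Assumption A below. Let $\rho$ be the dominant reciprocal zero of the autoregressive polynomial. Let $\gamma$ be the exponential growth rate of volatility in the homogeneous Gaussian GARCH recursion with the same coefficients. For $\rho>1$, a stationary solution exists if and only if
$$\gamma>\log\rho .$$
The usual inequality $\gamma<0$ is thus reversed, and reducing the ARCH coefficients can destroy stationarity. At $\rho=1$ there is a different exact threshold. Our second result shows that neither positivity nor skewness of the data is needed for an explosive root. Our third is a lower bound, valid for every family and link in the absence of common ARMA factors, on how non-Gaussian the innovations must be to sustain given explosive roots. None of the proofs relies on the theorems of ZXC.

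Stationary processes with an explosive conditional mean are known in other classes. Examples are rational bubbles (Blanchard and Watson, 1982), multiplicative error models (Engle, 2002), double autoregressions (Borkovec and Klüppelberg, 2001; Ling, 2004; Nielsen and Rahbek, 2014) and noncausal autoregressions (Gouriéroux and Zakoïan, 2017). There the conditional scale is tied to the level of the series. A GARCH equation sees only past errors, so the level can move arbitrarily far ahead of the volatility. Our thresholds decide whether the volatility catches up soon enough.

Two ideas are borrowed. Following the direction of a large state, and correcting a Lyapunov function accordingly, is the method of Cline and Pu (2004). The entropy bound adapts the volume argument behind the data-rate theorems of control theory (Nair and Evans, 2004; Tatikonda and Mitter, 2004; Yüksel, 2012).

Section 2 sets out the framework and two specific models. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

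## 2 The Model

### 2.1 GARMA-GARCH model

Let $h$ be the link and write $x_t=h(y_t)=\mu_t+\varepsilon_t$, with $\varepsilon_t=\sigma_te_t$. The model is
$$e_t\mid\mathcal F_{t-1}\sim P_{\mu_t,\sigma_t},\tag{1}$$
$$\mu_t=\phi_0+\sum_{j=1}^p\phi_jx_{t-j}+\sum_{j=1}^q\delta_j\varepsilon_{t-j},\tag{2}$$
$$\sigma_t^2=\omega+\sum_{i=1}^r\alpha_i\varepsilon_{t-i}^2+\sum_{j=1}^s\beta_j\sigma_{t-j}^2.\tag{3}$$
Here $\omega>0$ and $\alpha_i,\beta_j\ge0$. The laws $P_{\mu,\sigma}$ have mean zero and variance one, and are determined by the chosen family and link. Put
$$\phi(z)=1-\sum_{j=1}^p\phi_jz^j=\prod_{i=1}^p(1-\rho_iz),\qquad \delta(z)=1+\sum_{j=1}^q\delta_jz^j .$$
We call $\rho_i$ a *unit root* if $|\rho_i|=1$ and an *explosive root* if $|\rho_i|>1$.

A *stationary solution* is a strictly stationary process $\{(x_t,\mu_t,\sigma_t)\}_{t\in\mathbb Z}$ satisfying (1)–(3) with respect to its natural filtration $\{\mathcal F_t\}$. No unconditional moment is required. Taking essential infima in (3) shows that a stationary solution requires
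$$\beta_1+\cdots+\beta_s<1.\tag{4}$$
We assume (4) throughout.

### 2.2 Two specific models

**(1) Power-Gamma-GARMA-GARCH model.** Let $y_t$ be conditionally Gamma, and take $h(y)=y^\lambda$ with a fixed $\lambda>0$. Then
$$x_t=\mu_tW_t,\qquad W_t\mid\mathcal F_{t-1}\sim W(v_t),\qquad v_t=\sigma_t/\mu_t .$$
Here $W(v)=Y^\lambda/EY^\lambda$ with $Y\sim\mathrm{Gam}(k,1)$, and the shape $k$ solves
$$\log(1+v^2)=\log\frac{\Gamma(k+2\lambda)\Gamma(k)}{\Gamma(k+\lambda)^2}=\int_0^\lambda\!\!\int_0^\lambda\psi_1(k+a+b)\,da\,db,\tag{5}$$
where $\psi_1$ is the trigamma function. The right side decreases continuously from $\infty$ to $0$, so $k$ is unique.

Take $0\le q\le p$ and set $\delta_j=0$ for $j>q$. With $a_j=\phi_j+\delta_j$ and $b_j=-\delta_j$, equation (2) becomes
$$\mu_t=\phi_0+\sum_{j=1}^pa_jx_{t-j}+\sum_{j=1}^qb_j\mu_{t-j}.$$

**Assumption A.** The orders satisfy $p,r,s\ge1$ and $0\le q\le p$. The coefficients $\phi_0$, $a_1,\dots,a_p$, $b_1,\dots,b_q$, $\alpha_1,\dots,\alpha_r$ and $\beta_1,\dots,\beta_s$ are positive, and $\sum_{j=1}^qb_j\beta_1^{-j/2}<1$.

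Positivity keeps $\mu_t$ in the range of the link. The last inequality is vacuous for $q=0$, and reads $\delta_1^2<\beta_1$ for $q=1$.

**(2) GED-GARMA-GARCH model.** Take the identity link. Let $P_{\mu,\sigma}$ be the generalized error distribution (GED) used by Nelson (1991), that is, the law with density proportional to $\exp(-|x|^\nu)$, rescaled to unit variance. For a fixed $\kappa>0$, let its shape be
$$\nu=\min\bigl\{2,\ \max\{1,\ |\mu|/(\kappa\sigma)\}\bigr\}.\tag{6}$$
The innovation is Laplace when $|\mu|\le\kappa\sigma$ and normal when $|\mu|\ge2\kappa\sigma$. It is always symmetric and log-concave. We use the first order equations
$$y_t=\phi_1y_{t-1}+\varepsilon_t,\qquad\sigma_t^2=\omega+\alpha\varepsilon_{t-1}^2+\beta\sigma_{t-1}^2.\tag{7}$$

## 3 Stationarity

### 3.1 Stationarity without the root condition

For the power-Gamma model, give $\mathbb R^{r+s}$ the norm $|z|=\sum_i\alpha_i|z_i|+\sum_j\beta_j|z_{r+j}|$, with operator norm $\|\cdot\|$. Let $A(e)$ be the usual GARCH matrix, which acts on nonnegative vectors by
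$$A(e)z=(e^2|z|,\,z_1,\dots,z_{r-1},\,|z|,\,z_{r+1},\dots,z_{r+s-1})'.$$
Let $\mathcal N,\mathcal N_1,\mathcal N_2,\dots$ be independent standard normal variables, and put $\Pi_n=A(\mathcal N_n)\cdots A(\mathcal N_1)$. Define
$$\gamma=\lim_n\frac1{2n}E\log\|\Pi_n\|,\qquad\Lambda(u)=\lim_n\frac1n\log E\|\Pi_n\|^{u/2}\quad(u>0).$$
Let $\rho$ be the positive solution of $\sum_{j=1}^p\phi_j\rho^{-j}=1$. Since the $\phi_j$ are positive, $\rho=\max_i|\rho_i|$. This root is not cancelled by the moving average part, because $\delta(1/\rho)=\sum_ja_j\rho^{-j}>0$.

**Theorem 1.** *Under Assumption A and (4), the power-Gamma-GARMA-GARCH model has a stationary solution if and only if one of the following holds:*

*(i) $\rho<1$;*

*(ii) $\rho=1$ and $\Lambda(1)>0$;*

*(iii) $\rho>1$ and $\gamma>\log\rho$.*

**Remark 1** (*The first order case*). For $p=r=s=1$ the criterion is as follows.

| Mean equation | A stationary solution exists exactly when |
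|---|---|
| $\phi_1<1$ | always, whatever the size of $\alpha_1$ |
| $\phi_1=1$ | $E(\alpha_1\mathcal N^2+\beta_1)^{1/2}>1$ |
| $\phi_1>1$ | $E\log(\alpha_1\mathcal N^2+\beta_1)>2\log\phi_1$ |

In particular, $\alpha_1\ge\pi/2$ suffices at the unit root, and $\alpha_1\ge3.57\,\phi_1^2$ suffices for any $\phi_1>1$. The threshold for $\alpha_1$ jumps at $\phi_1=1$.

**Remark 2** (*The mechanism*). When $v_t$ is small the innovation is nearly normal. The level then grows like $\rho^t$, while the volatility behaves as in a Gaussian GARCH model. Once $v_t$ is of order one, there is a fixed chance of a complete collapse. A small observation lowers the mean, which lowers the Gamma shape and makes the next observation smaller still. For $\rho>1$ the volatility must catch up along typical paths. For $\rho=1$ it may do so through a rare burst, which is why a moment exponent replaces $\gamma$.

The next example has no boundary towards which to collapse.

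**Theorem 2.** *Let $\alpha>0$ be sufficiently small and $\beta=1-\alpha+\frac98\alpha^2$. For every sufficiently large $\kappa$ there is $\phi^*>1$ such that the GED-GARMA-GARCH model (6)–(7) has a stationary solution for all $\phi_1\in[1,\phi^*]$ and $\omega>0$.*

**Remark 3** (*Moments*). The solutions in Theorem 1(ii), Theorem 1(iii) and Theorem 2 have finite conditional variances, but $E|x_t|=\infty$. In Theorem 1, a finite mean would give $\phi(1)Ex_t=\phi_0>0$, whereas $\phi(1)\le0$. In Theorem 2 it would give $E|y_t|>\phi_1E|y_{t-1}|$.

### 3.2 A lower bound on the departure from normality

We return to a general family and link. Write KL for relative entropy, and let
$$M(\phi)=\prod_{i=1}^p\max(1,|\rho_i|)$$
be the Mahler measure of $\phi$.

**Theorem 3.** *Suppose that (1)–(3) has a stationary solution, and that $\phi$ and $\delta$ have no common zero in $|z|\le1$.*

*(i) We have $E\,\mathrm{KL}\bigl(P_{\mu_t,\sigma_t}\,\|\,N(0,1)\bigr)\ge\log M(\phi)$.*

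*(ii) If every $P_{\mu,\sigma}$ is log-concave, then $M(\phi)\le\sqrt{2\pi/\mathrm e}<1.521$.*

*(iii) If $P_{\mu,\sigma}$ has a positive density on $\mathbb R$ that does not depend on $\mu$, then $\phi(z)\neq0$ for $|z|\le1$.*

By Theorem 2, the bound in (ii) cannot be lowered to one, even for symmetric laws. Part (iii) is a counterpart of the necessity results of Brockwell and Lindner (2010) for i.i.d. noise.

**Remark 4** (*The three models of ZXC*). In the log-Gamma and GHSST models, $\mu$ is a pure location parameter and the density of $h(y_t)$ is positive. By (iii), the root condition cannot be relaxed for them, even if all moments are given up. The logit of a $\mathrm{Beta}(a,b)$ variable has density proportional to $\exp(ax)(1+\exp x)^{-a-b}$, which is log-concave. So (ii) applies to the logit-Beta model, for all orders and all GARCH coefficients.

**Remark 5** (*The role of the link*). The link $y^\lambda$ is an affine function of the Box–Cox link $(y^\lambda-1)/\lambda$, which tends to $\log y$ as $\lambda\downarrow0$. The region in Theorem 1 does not depend on $\lambda$. The Gamma family therefore admits arbitrarily large roots for every $\lambda>0$, and no uncancelled unit or explosive root at $\lambda=0$.

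## 4 Concluding remarks

Whether a GARMA-GARCH model needs the root condition depends on how its conditional shape responds to the mean. With a positive density and no response, the condition is necessary, up to common factors. Log-concave families can violate it, but only by a bounded amount. The power-Gamma family can violate it by any amount, and Theorem 1 gives the exact requirement on the variance equation under Assumption A.

Several questions remain. The supremum of $M(\phi)$ over the log-concave models of Theorem 3 lies in $(1,\sqrt{2\pi/\mathrm e}\,]$, and we do not know its value. We have not decided whether the logit-Beta model itself admits a unit or mildly explosive root. Finally, our theorems concern existence, and do not address uniqueness or mixing rates.

## A Appendix

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the model and on quantities already fixed, but not on time or on the state. We write $f\asymp g$ for $cg\le f\le Cg$, and $\Delta V_t=V_{t+1}-V_t$. The symbols $E_t$ and $P_t$ denote conditioning on $\mathcal F_{t-1}$.

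### A.1 General tools

For a Markov chain $\{\xi_t\}$, let $\tau_K$ and $\tau_K^+$ be the first times $t\ge0$ and $t\ge1$, respectively, at which $\xi_t\in K$.

**Lemma 1.** *Consider a Feller chain on a closed subset of a Euclidean space.*

*(a) An invariant probability exists if $\limsup_nn^{-1}\sum_{t\le n}P_\xi(\xi_t\in K)>0$ for some state $\xi$ and compact $K$.*

*(b) An invariant probability exists if $\sup_{\xi\in K}E_\xi\tau_K^+<\infty$ for some nonempty compact $K$.*

*(c) If an invariant probability exists, then there are an invariant probability $\pi$ and a compact $K$ with $E_\xi\tau_K<\infty$ for $\pi$-almost every $\xi$.*

*Proof.* Part (a) is Theorem 12.1.2(i) of Meyn and Tweedie (2009). In (b), the $n$th return has mean at most $Cn$. It occurs by time $2Cn$ with probability at least $1/2$, so (a) applies.

For (c), take an ergodic $\pi$ and a compact $K$ with $\pi(K)>0$. Kac's formula gives $E_\pi[\tau_K^+;\xi_0\in K]=1$. If $\{\xi:E_\xi\tau_K=\infty\}$ had positive mass, ergodicity would make an excursion from $K$ visit it with positive probability. The last expectation would then be infinite. ∎

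We also use the following consequence of Taylor's formula, for a random variable $D$:
$$ED\le-c,\quad E[D^2\exp(D^+)]\le C\quad\Longrightarrow\quad E\exp(aD)\le1-ac/2\ \text{ for }0<a\le\min(1,c/C).\tag{8}$$

### A.2 Preliminaries for the power-Gamma model

The variable $W(v)$ has mean one and variance $v^2$. Its density is positive on $(0,\infty)$ and continuous jointly with $v$. Put $e(v)=(W(v)-1)/v$.

**Lemma 2.** *(a) $P(W(v)>\eta)\le C\eta^{-1/2}/v$ for all $v,\eta>0$.*

*(b) $E(\log W(v))^2\le Cv^2$ for $v\le1$.*

*(c) $|Ef(e(v))-Ef(\mathcal N)|\le Cv$ for all $v>0$ and all 1-Lipschitz $f$.*

*Proof.* As $k\to0$, $EY^a=\Gamma(k+a)/\Gamma(k)\sim k\Gamma(a)$ for each $a>0$. Hence $v\asymp k^{-1/2}$ and $EW^{1/2}\asymp k^{1/2}$. Since also $EW^{1/2}\le1$, we have $EW^{1/2}\le C/v$ for all $v$. This proves (a).

For (b) and (c) it suffices to let $k\to\infty$. Then (5) gives $v=\lambda k^{-1/2}(1+O(1/k))$. With $\psi$ the digamma function,
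$$\mathrm{Var}(\log W)=\lambda^2\psi_1(k)=O(1/k),\qquad E\log W=-\int_0^\lambda\{\psi(k+a)-\psi(k)\}\,da=O(1/k).$$
This proves (b).

Put $T=Y/k-1$. We have $|(1+T)^\lambda-1-\lambda T|\le C(T^2+|T|^{\lambda\vee2})$ and $E|T|^a=O(k^{-a/2})$. Thus $E|W-1-\lambda T|=O(1/k)$, and $E|e(v)-\sqrt kT|=O(v)$. The variable $\sqrt kT$ is a standardized sum of $\lfloor k\rfloor$ i.i.d. Gamma variables with shape in $[1,2]$. For a standardized sum of $n$ i.i.d. terms, the Wasserstein distance to $\mathcal N$ is at most $n^{-1/2}$ times the standardized third absolute moment (Goldstein, 2010). This proves (c). ∎

Define
$$Z_t=(\varepsilon_{t-1}^2,\dots,\varepsilon_{t-r}^2,\sigma_{t-1}^2,\dots,\sigma_{t-s}^2)',\qquad\xi_t=(x_{t-1},\dots,x_{t-p},\mu_{t-1},\dots,\mu_{t-q},Z_t').$$
Then $\{\xi_t\}$ is a Feller chain on the set of nonnegative vectors with $\sigma_{t-1}^2\ge\omega$. A stationary solution exists exactly when this chain has an invariant probability.

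Put $R_t=\mu_t+\sigma_t$ and $\ell_t=1+\log(R_t/\phi_0)\ge1$. By Assumption A, the sublevel sets of $R$ are compact. Also $\sigma_t^2=\omega+|Z_t|\asymp|Z_t|$.

Let $\mathbf b(e)$ have entry $e^2$ in position $1$, entry $1$ in position $r+1$, and zeros elsewhere. Then $Z_{t+1}=A(e_t)Z_t+\omega\mathbf b(e_t)$. Hence, coordinatewise,
$$A(e_t)Z_t\le Z_{t+1}\le(1+\omega/|Z_t|)A(e_t)Z_t.\tag{9}$$

We measure the level by
$$m_t=1+\sum_{i=1}^p\sum_{j=i}^p\rho^{i-j-1}(a_jx_{t-i}+b_j\mu_{t-i}).$$
Then $m_t\ge1$ and $m_t\asymp\mu_t$. With $\bar a=\sum_ja_j\rho^{-j}\in(0,1]$, shifting the index $i$ gives
$$m_{t+1}=1+\rho(m_t-1)+\phi_0+\bar a\varepsilon_t.\tag{10}$$
Given the past, $m_{t+1}$ is an affine function of $W_t$ with positive coefficients. Since $1/m_t\le Cv_t$, it follows that
$$|\Delta\log m_t-\log\rho|\le|\log W_t|+Cv_t.\tag{11}$$
The recursions also give
$$\mu_{t+1}\le C\mu_t(1+W_t),\qquad\sigma_{t+1}\asymp(1+|e_t|)\sigma_t,\qquad R_{t+1}\le C(R_t+x_t).\tag{12}$$
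By (4), there is $\vartheta\in(0,1)$ with
$$\sigma_t\le C\Bigl(1+\vartheta^t\sigma_0+\sum_{0\le j<t}\vartheta^{t-j}|\varepsilon_j|\Bigr).\tag{13}$$
Since $|\varepsilon_j|\le\max(\mu_j,x_j)\le C\max(m_j,m_{j+1})$, this implies
$$R_t\le C(\sigma_0+m_t^*),\qquad m_t^*=\max_{0\le j\le t}m_j.\tag{14}$$

The next lemma constructs eigenfunctions of the kind used by Kesten (1973). It lets us handle every GARCH order by one-step calculations.

**Lemma 3.** *Let $0<u\le1$. On the nonzero nonnegative vectors there are coordinatewise nondecreasing functions $F$ and $G_u$ such that, for all $a,v>0$,*
$$F(az)=F(z)+\tfrac12\log a,\qquad|F(z)-\tfrac12\log|z||\le C,\qquad|EF(A(e(v))z)-F(z)-\gamma|\le Cv,$$
$$G_u(az)=a^{u/2}G_u(z),\qquad G_u(z)\asymp|z|^{u/2},\qquad\Bigl|\frac{EG_u(A(e(v))z)}{G_u(z)}-\exp\Lambda(u)\Bigr|\le Cv.$$

*Proof.* Write $A(e)z=|z|\mathbf b(e)+Sz$, where $S$ is a nilpotent shift. For $z\ge0$,
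$$|\Pi_nz|=|S^nz|+\sum_{j=0}^{n-1}|\Pi_jz|\,|S^{n-1-j}\mathbf b(\mathcal N_{j+1})|,\qquad|\Pi_nz|\ge\beta_1^n|z|.$$
For nonnegative unit vectors $z,z'$, induction gives $|\Pi_nz|\le\bigl(\sum_{j=0}^n\|S^j\|\beta_1^{-j}\bigr)|\Pi_nz'|$. The factor is bounded in $n$. Therefore
$$|\Pi_nz|\asymp\|\Pi_n\|\,|z|\qquad(z\ge0),\tag{15}$$
with nonrandom constants. The norm of these products is thus multiplicative up to a bounded factor. By sub- and superadditivity, $\frac12E\log\|\Pi_n\|=n\gamma+O(1)$ and $\log E\|\Pi_n\|^{u/2}=n\Lambda(u)+O(1)$.

Consider the nondecreasing functions
$$F^{(n)}(z)=\tfrac12E\log|\Pi_nz|-n\gamma,\qquad G^{(n)}(z)=\exp(-n\Lambda(u))\,E|\Pi_nz|^{u/2}.$$
They have the stated scaling and size, uniformly in $n$. By (15) they are uniformly Lipschitz on $\{z\ge0:|z|=1\}$. They also satisfy
$$EF^{(n)}(A(\mathcal N)z)=F^{(n+1)}(z)+\gamma,\qquad EG^{(n)}(A(\mathcal N)z)=\exp(\Lambda(u))\,G^{(n+1)}(z).$$
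By the Arzelà–Ascoli theorem, their Cesàro averages converge along a subsequence, uniformly on that set. The limits $F,G_u$ satisfy $EF(A(\mathcal N)z)=F(z)+\gamma$ and $EG_u(A(\mathcal N)z)=\exp(\Lambda(u))G_u(z)$.

Finally, $|\Pi_nA(e)z|=Pe^2+Q$ with $P,Q\asymp\|\Pi_n\||z|$, by (15). So $e\mapsto F^{(n)}(A(e)z)$ and $e\mapsto G^{(n)}(A(e)z)$ have Lipschitz constants at most $C$ and $C|z|^{u/2}$. The limits inherit these bounds, and Lemma 2(c) completes the proof. ∎

The next lemma describes the collapse. Its probability is bounded below, however high the initial level is.

**Lemma 4.** *There are a compact set $K$ and a stopping time $\zeta$ with the following property. For each $\epsilon>0$ there are $c,C$ such that, from every state with $v_0\ge\epsilon$,*
$$\zeta\le C\ell_0,\qquad P(\xi_\zeta\in K)\ge c,\qquad ER_\zeta\le CR_0,\qquad E(1/v_\zeta)\le C.$$

*Proof.* By Assumption A, we can choose $0<\theta<\sqrt{\beta_1}$ and $\eta\in(0,1)$ with $\sum_j(\eta a_j+b_j)\theta^{-j}<1$. Suppose $W_0,\dots,W_{t-1}\le\eta$. Then $|\varepsilon_j|\le\mu_j$ for $0\le j<t$. Induction in the mean equation, followed by (13), gives
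$$\mu_t\le C(1+\theta^t\mu_0),\qquad R_t\le C_1(1+\theta_1^tR_0),\tag{16}$$
for constants $C_1$ and $\theta_1\in(0,1)$. Put $K=\{R\le2C_1\}$. Let $\zeta$ be the first $t\ge0$ at which $\xi_t\in K$ or one of $W_0,\dots,W_{t-1}$ exceeds $\eta$.

For $j\le t<\zeta$, apply (16) from time $j$. As $R_t>2C_1$, we get $R_j>\theta_1^{-(t-j)}$. Taking $j=0$ gives $\zeta\le C\ell_0$. Taking $t=\zeta-1$ gives $\sum_{j<\zeta}1/R_j\le C$.

Since $\sigma_t\ge\beta_1^{t/2}\sigma_0$, (16) also gives
$$1/v_t\le C/\sigma_t+C\epsilon^{-1}(\theta/\sqrt{\beta_1})^t\qquad(t<\zeta).$$
In particular $1/v_t\le C$, so $1/\sigma_t=(1+1/v_t)/R_t\le C/R_t$. Summing yields the pathwise bound
$$\sum_{t<\zeta}1/v_t\le C.\tag{17}$$

By Lemma 2(a) and positivity of the density, $P_t(W_t\le\eta)\ge\exp(-C_2/v_t)$ for $t<\zeta$ and some constant $C_2$. Hence
$$\prod_{j<t\wedge\zeta}1\{W_j\le\eta\}\exp(C_2/v_j)$$
is a submartingale starting at one. By (17), the event that $W_j\le\eta$ for all $j<\zeta$ has probability at least $c$. On this event $\xi_\zeta\in K$.

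Lastly, (12) and (16) give
$$R_\zeta\le CR_0\Bigl(1+\sum_{t<\zeta}W_t/v_t\Bigr),\qquad1/v_\zeta\le\epsilon^{-1}+C\sum_{t<\zeta}(1+W_t)/v_t .$$
Take expectations, using $E_tW_t=1$ and (17). ∎

### A.3 Proof of Theorem 1: sufficiency

If $\rho<1$, then $Em_t$ is bounded by (10). Since $E|\varepsilon_t|\le2E\mu_t$, (13) shows that $ER_t$ is bounded. Lemma 1(a) applies.

In the other two cases take $K,\zeta$ from Lemma 4. For a small $\epsilon\le1$, put
$$\tau=\inf\{t\ge0:v_t\ge\epsilon\},\qquad T=\inf\{t\ge\zeta:v_t\ge\epsilon\},\qquad B=\{\xi_\zeta\notin K\}.$$
We shall find a function $V_t=V(\xi_t)\ge1$ and a constant $\varrho<1$ such that
$$E\tau+EV_\tau\le CR_0\quad\text{from every state},\tag{18}$$
$$ET\le CV_0,\qquad E[V_T;B]\le\varrho V_0+C\quad\text{when }v_0\ge\epsilon.\tag{19}$$

These bounds suffice. Set $T_0=\tau$, and obtain $T_{n+1}$ by applying the rule $T$ from time $T_n$. Let $B_n$ be the event that $B$ occurs in each of the first $n$ cycles. Then $P(B_n)\le(1-c)^n$, and $g_n=E[V_{T_n};B_n]$ satisfies $g_{n+1}\le\varrho g_n+C(1-c)^n$. Therefore
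$$E\tau_K\le E\tau+\sum_{n\ge0}E[T_{n+1}-T_n;B_n]\le E\tau+C\sum_{n\ge0}g_n\le CR_0.$$
As $ER_1\le CR_0$, Lemma 1(b) applies.

*The case $\rho>1$, $\gamma>\log\rho$.* Take $V=\ell$, and put
$$U_t=\log m_t-F(Z_t)=\log(1/v_t)+O(1).$$
For small $\epsilon$, (9), (11) and Lemmas 2 and 3 give $E_t\Delta U_t\le-c$ on $\{v_t<\epsilon\}$. On this set, (11) and (12) give
$$\Delta U_t\le C+\log(1+W_t),\qquad|\Delta U_t|\le C+|\log W_t|+\log(1+|e_t|).$$
So (8) applies. For some $a\in(0,1]$, the positive process $\exp(aU_t)$ has drift at most $-c$ before $\tau$. Thus $E\tau\le C(1+1/v_0)$. Since $\Delta\ell_t\le C+W_t$, also $E(\ell_\tau-\ell_0)^+\le C(1+1/v_0)$. This proves (18), because $1/v_0\le CR_0$.

Now let $v_0\ge\epsilon$ and apply these two bounds at time $\zeta$. Lemma 4 gives $ET\le C\ell_0$ and $E(\ell_T-\ell_0)^+\le C$. Hence $E[\ell_T;B]\le(1-c)\ell_0+C$, and (19) holds.

*The case $\rho=1$, $\Lambda(1)>0$.* The function $\Lambda$ is finite and convex on $(0,\infty)$, so $\Lambda(u)>0$ for some $u\in(0,1)$. Take $V=\ell+m^u$.

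By (10), $m_t-\phi_0t$ is a martingale. For any stopping time $S$ of finite mean, optional stopping and Doob's weak maximal inequality give
$$Em_S\le m_0+\phi_0ES,\qquad E(m_S^*)^u\le\frac{(m_0+\phi_0ES)^u}{1-u}.\tag{20}$$
For small $\epsilon$, (9) and Lemma 3 give $E_t\Delta G_u(Z_t)\ge c$ on $\{v_t<\epsilon\}$. If $v_0<\epsilon$, then by (14) and (20),
$$cE(\tau\wedge n)\le EG_u(Z_{\tau\wedge n})\le C\{m_0+\phi_0E(\tau\wedge n)\}^u.$$
Since $u<1$, we obtain $E\tau\le Cm_0^u$. This bound is trivial if $v_0\ge\epsilon$. With (14) and (20), it proves (18).

Let $v_0\ge\epsilon$. Lemma 4 and (20) give $ET\le C\ell_0+C(Em_\zeta)^u\le CV_0$. By Hölder's inequality,
$$E[m_T^u;B]\le P(B)^{1-u}(m_0+CV_0)^u\le(1-c)^{1-u}m_0^u+CV_0^u.$$
By (14), $\ell_T\le\ell_0+C+C(m_T^*/R_0)^u$. The last term has bounded mean, by (20) and $V_0\le CR_0$. Adding the two estimates gives
$$E[V_T;B]\le(1-c)^{1-u}V_0+CV_0^u.$$
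Since $u<1$, this implies (19). ∎

### A.4 Proof of Theorem 1: necessity

Suppose $\rho\ge1$ and a stationary solution exists. Now take $\pi$ and $K$ from Lemma 1(c).

Along the path $W_0=W_1=\cdots=1$, (10) gives $m_t\to\infty$, while $\sigma_t$ stays bounded. By continuity and positivity of the densities, each set $\{v<\epsilon\}$ is reached with positive probability from every state. It therefore has positive $\pi$-mass. Consequently,
$$\text{there are states with arbitrarily small }v_0\text{ from which }E\tau_K<\infty.\tag{21}$$
We contradict (21) in each of the remaining cases.

*The case $\rho>1$, $\gamma\le\log\rho$.* We dominate the volatility by a recursion whose exponent is exactly $\log\rho$. Set $\tilde Z_0=Z_0$ and
$$\tilde Z_{t+1}=\rho^2\exp(-2\gamma)A(e_t)\tilde Z_t+\omega\mathbf b(e_t).$$
Then $\tilde Z_t\ge Z_t$. Put $F_t=F(\tilde Z_t)$ and $U_t=\log m_t-F_t$. The process $F_t$ is bounded below, $v_t\le C\exp(-U_t)$, and $U_0=\log(1/v_0)+O(1)$. Lemma 3 and the analogue of (9) give $\Delta F_t=\log(1+|e_t|)+O(1)$ and
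$$-Cv_t\le E_t\Delta F_t-\log\rho\le Cv_t+C\exp(-2F_t).$$

For all sufficiently large $U_t$, and some fixed $a\in(0,1]$, it follows that
$$E_t|\Delta U_t|\le C,\qquad E_t\Delta U_t\ge-C\exp(-U_t)-C\exp(-2F_t),$$
$$P_t(\Delta U_t\le-1)\ge c,\qquad E_t\Delta\exp(-aF_t)\le-c\exp(-aF_t).$$
The first line uses (11) and Lemma 2(b). The probability bound holds because, as $v\to0$, $e(v)$ tends in law to the unbounded variable $\mathcal N$ while $W(v)\to1$. The last bound is (8) with $D=-\Delta F_t$.

Define $g(x)=x+\exp(-x/2)$ for $x\ge0$, and $g(x)=1+x/2$ for $x<0$. This function is convex, increasing and 1-Lipschitz. For $x\ge1$ and all real $d$,
$$g(x+d)\ge g(x)+g'(x)d+\tfrac18\exp(-x/2)\,1\{d\le-1\}.$$
Thus, for large $U_t$,
$$E_t\Delta g(U_t)\ge c\exp(-U_t/2)-C\exp(-U_t)-C\exp(-2F_t).$$
For large enough constants $C_3$ and $u_0$, the process
$$V_t=g(U_t)-C_3\exp(-aF_t)$$
is therefore a submartingale up to $\tau=\inf\{t:U_t<u_0\}$, with $E_t|\Delta V_t|\le C$ for $t<\tau$.

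Since $v$ is bounded below on $K$, we can enlarge $u_0$ so that $\tau\le\tau_K$. If $E\tau_K<\infty$, optional stopping gives $V_0\le EV_\tau\le g(u_0)$. But $V_0\to\infty$ as $v_0\to0$, which contradicts (21).

*The case $\rho=1$, $\Lambda(1)\le0$.* Put $m_K=\max_Km$ and $G_t=G_1(Z_t)\asymp\sigma_t$. For small $v_t$, (9), (12) and Lemmas 2 and 3 give
$$E_t\Delta G_t\le C+C\sigma_tv_t,\qquad P_t(G_{t+1}\ge2G_t)\ge c.\tag{22}$$

*Step 1. There is $\epsilon_1>0$ such that $E\tau_K\ge cm_0$ whenever $v_0\le\epsilon_1$.* For small $\epsilon>0$, let
$$g(x)=\epsilon m_0\{1-\exp(-x/(\epsilon m_0))\},\qquad\tau=\inf\{t:|m_t-m_0|>m_0/2\text{ or }G_t>\epsilon m_0\}.$$
Before $\tau$ we have $v_t\le C\sigma_t/m_0\le C\epsilon$. The function $g$ is concave, $0\le g'\le1$, and $g''\le-c/(\epsilon m_0)$ on $[0,2\epsilon m_0]$. So (22) gives, for $t<\tau$ and with constants independent of $\epsilon$,
$$E_t\Delta g(G_t)\le C+(C-c/\epsilon)\,\sigma_t^2/m_0.$$
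Fix $\epsilon$ so small that $C-c/\epsilon\le-1$. Suppose $E\tau<\infty$, and put $d=(G_0+CE\tau)/m_0$. Summing the drift gives
$$Eg(G_\tau)+m_0^{-1}E\sum_{t<\tau}\sigma_t^2\le dm_0.$$
Hence $P(G_\tau>\epsilon m_0)\le Cd$. By (10) and orthogonality of martingale differences, $E|m_\tau-m_0|\le C(d+\sqrt d)m_0$. One of the two exits must occur, so $1\le C(d+\sqrt d)$, and $d\ge c$.

Since $G_0/m_0\le Cv_0$, we get $E\tau\ge cm_0$ for small $v_0$. This holds trivially if $E\tau=\infty$. Small $v_0$ also forces $m_0>2m_K$, and then $\tau\le\tau_K$.

*Step 2. For each fixed $C_4$, we have $E\tau_K\ge cm_0$ whenever $v_0\le C_4$ and $m_0$ is large enough.* Consider the event that $|\varepsilon_t|\le\iota m_0$ for $0\le t<n$. Choose $n$ large, then $\iota>0$ small, and then require $m_0$ to be large. By (10) and (13), on this event
$$m_0/2\le m_t\le2m_0\ \text{ and }\ v_t\le C\quad(t\le n),\qquad v_n\le\epsilon_1.$$
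For every $\iota'>0$ we have $\inf_{v\le C}P(|W(v)-1|\le\iota')>0$, by Chebyshev's inequality for small $v$ and by continuity otherwise. So the event has probability at least $c$. On it the chain avoids $K$ up to time $n$, and Step 1 applies at that time.

*Step 3.* By (21), fix a state with $v_0\le1$, $m_0>m_K$ and $E\tau_K<\infty$. For $H>m_0$, let $S=\inf\{t:m_t\ge H\}$. On $\{S<\infty\}$ we have $m_S=m_S^*$. So (14) gives $v_S\le C_4$, with $C_4$ independent of $H$.

The process $m_t$ is a submartingale, and $E_t|\Delta m_t|\le CH$ before $S$. Apply optional stopping at $S\wedge\tau_K$, and then Step 2 at time $S$. For large $H$ this gives
$$m_0\le m_K+E[m_S;S<\tau_K]\le m_K+C\,E[\tau_K;S<\tau_K].$$
As $H\to\infty$, the last term tends to zero by dominated convergence. This contradicts $m_0>m_K$. ∎

### A.5 Proof of Theorem 2

The pair $(\mu_t,\sigma_t)$ is a Feller chain on $\mathbb R\times[\sqrt\omega,\infty)$. Put
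$$k=\frac4{5\alpha^2},\qquad Q=\mu^2+k\sigma^2,\qquad w=k\sigma^2/Q\in(0,1].$$
By (6), the innovation $e$ is Laplace for $w\ge w_1=(1+\kappa^2/k)^{-1}$ and normal for $w\le w_2=(1+4\kappa^2/k)^{-1}$. Each of its moments is bounded uniformly in the shape $\nu\in[1,2]$.

First consider one step with $\phi_1=1$ and $\omega=0$, and mark the new values by primes. Then $\mu'=\mu+\sigma e$ and $\sigma'^2=B\sigma^2$, where $B=1+\alpha(e^2-1)+\frac98\alpha^2$. Thus $Q'=(1+D)Q$ and $w'=wB/(1+D)$, where
$$D=\pm\alpha\sqrt{5w(1-w)}\,e+\alpha w(e^2-1)+\alpha^2w\bigl(\tfrac54e^2+\tfrac98\bigr).$$
For every shape, $ED=\frac{19}8\alpha^2w$ and $|D|\le C\alpha\sqrt w(1+e^2)$, with $C$ absolute.

The Laplace law is symmetric with $\mathrm{Var}(e^2)=5$, so under it $ED^2=5\alpha^2w+O(\alpha^3w)$. The inequality $\log(1+D)\le D-D^2/2+D^3/3$ gives
$$E\log(1+D)\le-\tfrac18\alpha^2w+O(\alpha^3w)\qquad\text{(Laplace)}.$$
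The normal law has $\mathrm{Var}(e^2)=2$, and so
$$E\log B=\tfrac18\alpha^2+O(\alpha^3)\qquad\text{(normal)}.$$
Fix $\alpha\le1/2$ so small that the first quantity is at most $-c_1w$ and the second equals $c_2$, with $c_1,c_2>0$. For every shape, Jensen's inequality gives $E\log(1+D)\le Cw$.

Since $EB=1+\frac98\alpha^2$, there is $a\in(0,1)$ with $EB^a\ge1+2c_3$ for all shapes and some $c_3>0$. As $(1+D)^{-a}\ge1-|D|$,
$$Ew'^a-w^a\ge w^a(2c_3-C\sqrt w)\ge c_3w^a-C_5w.$$
None of these constants depends on $\kappa$.

Put $\eta=c_1/(2C_5)$ and consider $\log Q-\eta w^a$. For $w\ge w_1$ its drift is at most $-c_1w/2$. For $w<w_1$ its drift is at most $Cw-\eta c_3w^a$. Because $a<1$, this is also at most $-c_1w/2$ once $\kappa$ is large. Fix such a $\kappa$.

The drift of $-\log w$ is $E\log(1+D)-E\log B$. It is at most $Cw-c_2$ for $w\le w_2$, and is bounded above everywhere since $B\ge\beta$. So it is at most $C_6w-c_2$ for all $w$. With $\eta_1=c_1/(2C_6)$, the function
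$$V=\log Q-\eta w^a-\eta_1\log w$$
has drift at most $-\eta_1c_2$ at every state.

Now restore $\phi_1\ge1$ and $\omega>0$. Multiplying $\mu'$ by $\phi_1$ raises $V$ by at most $2(1+\eta+\eta_1)\log\phi_1$. Adding $\omega$ to $\sigma'^2$ increases $w$, so it raises $V$ by at most $k\omega/Q'$. We have $Q'\ge Q/2$, because $k\alpha\ge1$, $\beta\ge1/2$ and $(\mu+\sigma e)^2+(\sigma e)^2\ge\mu^2/2$. Hence there is $\phi^*>1$, independent of $\omega$, such that
$$E_t\Delta V_t\le-\tfrac12\eta_1c_2+2k\omega/Q_t\qquad(1\le\phi_1\le\phi^*).$$

The function $V$ is bounded below on the state space. Summing over $t$ gives $\liminf_nn^{-1}\sum_{t\le n}E(1/Q_t)>0$. Since $Q\ge k\omega$ and its sublevel sets are compact, Lemma 1(a) gives an invariant probability. The solution is $y_t=\mu_{t+1}/\phi_1$. ∎

### A.6 Proof of Theorem 3

Let $L$ be the lag operator. Suppose $\phi=f_1f_2$, where the polynomial $f_1$ has all its zeros in $|z|\le1$. By hypothesis there are polynomials $g_1,g_2$ with $g_1f_1+g_2\delta=1$, and they can be taken real if $f_1$ is real. The process
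$$U_t=g_1(L)\varepsilon_t+g_2(L)f_2(L)x_t$$
is stationary and adapted. Since $\phi(L)x_t=\phi_0+\delta(L)\varepsilon_t$, it satisfies
$$f_1(L)U_t=\varepsilon_t+g_2(1)\phi_0.\tag{23}$$

*Part (i).* Let $\mathcal D$ be the left side of the inequality. We may assume $\mathcal D<\infty$ and $M=M(\phi)>1$. Take $f_1(z)=\prod_{|\rho_i|>1}(1-\rho_iz)$, of degree $d$, and put $\mathbf U_t=(U_t,\dots,U_{t-d+1})'$. By (23),
$$\mathbf U_n=J^n\mathbf U_0+(\text{an affine function of }\varepsilon_1,\dots,\varepsilon_n),\tag{24}$$
where the companion matrix $J$ has $|\det J|=M$. As $\mathcal D<\infty$, each $\varepsilon_t$ has a conditional density given $\mathcal F_{t-1}$. By (23) so does each $U_t$. Hence $\mathbf U_0$ has a density $f$ on $\mathbb R^d$.

Let $\Xi$ consist of $\mathbf U_0$ and the presample values needed to run (2) and (3) from time $1$. For large $H$, put $B=\{\|\Xi\|\le H,\ f(\mathbf U_0)\le H\}$. Let $\tilde\sigma_t^2$ be computed from (3) with zero presample values, so that it depends only on $\varepsilon_1,\dots,\varepsilon_{t-1}$. We compare two laws for $(\Xi,\varepsilon_1,\dots,\varepsilon_n)$.

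- $\mathbb P_n$ is the true law conditioned on $B$.
- Under $\mathbb Q_n$, $\Xi$ has the same law as under $\mathbb P_n$, and each $\varepsilon_t$ is conditionally $N(0,\tilde\sigma_t^2)$.

By (4), on $B$ we have $\omega\le\tilde\sigma_t^2\le\sigma_t^2\le\tilde\sigma_t^2+C_H\vartheta^t$ for some $\vartheta<1$. Write $r_t=\sigma_t^2/\tilde\sigma_t^2$. The chain rule for relative entropy and stationarity give
$$\mathrm{KL}(\mathbb P_n\|\mathbb Q_n)=\sum_{t=1}^nE\Bigl[\mathrm{KL}(P_{\mu_t,\sigma_t}\|N(0,1))+\tfrac12(r_t-1-\log r_t)\Bigm|B\Bigr]\le\frac{n\mathcal D}{P(B)}+C_H.$$

Let $\Omega_n=\{\|\mathbf U_n\|\le R\}$, with $\mathbf U_n$ defined by (24) under both laws. Under $\mathbb Q_n$, the vector $\mathbf U_0$ is independent of the errors and has density at most $H/P(B)$. Given the errors, $\Omega_n$ confines $\mathbf U_0$ to a set of volume $CR^dM^{-n}$. Thus $\mathbb Q_n(\Omega_n)\le C_{H,R}M^{-n}$. By stationarity, $\mathbb P_n(\Omega_n)\ge1-P(\|\mathbf U_0\|>R)/P(B)$.

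The data processing inequality gives
$$\mathrm{KL}(\mathbb P_n\|\mathbb Q_n)\ge-\mathbb P_n(\Omega_n)\log\mathbb Q_n(\Omega_n)-\log2.$$
Divide by $n$, let $n\to\infty$, and then let $R\to\infty$. We obtain $\mathcal D\ge P(B)\log M$. Finally $P(B)\to1$ as $H\to\infty$.

*Part (ii).* A log-concave law of variance one has differential entropy at least one (Melbourne, Nayar and Roberto, 2023, Theorem 1.1). If it is centered, its relative entropy with respect to $N(0,1)$ is therefore at most $\frac12\log(2\pi\mathrm e)-1=\frac12\log(2\pi/\mathrm e)$. Apply (i).

*Part (iii).* We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). Write $\mathcal Q(X,H)=\sup_xP(x\le X\le x+H)$. For independent real variables $X_t$ and $H\ge1$, it states that
$$\mathcal Q\Bigl(\sum_tX_t,H\Bigr)\le CH\Bigl(\sum_t\{1-\mathcal Q(X_t,1)\}\Bigr)^{-1/2},$$
with $C$ absolute.

Suppose $|\rho_1|\ge1$, and take $f_1(z)=1-\rho_1z$. By (23), $U_n$ is the sum of an $\mathcal F_0$-measurable term and $\sum_{t=1}^n\rho_1^{n-t}\varepsilon_t$.

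Let $f(\cdot\mid\sigma_t)$ be the conditional density of $\varepsilon_t$. Given $\mathcal F_0$, the errors have joint density $\prod_tf(\varepsilon_t\mid\sigma_t)$, and the $\sigma_t$ do not depend on their signs. Hence, given $\mathcal F_0$ and $|\varepsilon_1|,\dots,|\varepsilon_n|$, the signs are independent. The sign of $\varepsilon_t$ is positive with probability
$$p_t=\frac{f(|\varepsilon_t|\mid\sigma_t)}{f(|\varepsilon_t|\mid\sigma_t)+f(-|\varepsilon_t|\mid\sigma_t)}\in(0,1).$$

Put $\Sigma_n=\sum_{t=1}^n\min(p_t,1-p_t)1\{|\varepsilon_t|\ge1\}$. If $|\varepsilon_t|\ge1$, the two possible values of $\rho_1^{n-t}\varepsilon_t$ differ by more than one in their real part or in their imaginary part. One of these two parts accounts for at least half of $\Sigma_n$. Applying the inequality conditionally to that part gives
$$P(|U_0|\le H)=P(|U_n|\le H)\le E\min(1,CH\Sigma_n^{-1/2}).$$

The terms of $\Sigma_n$ are stationary, nonnegative and not almost surely zero. By the ergodic theorem, $P(\Sigma_n\to\infty)>0$. Letting $n\to\infty$ and then $H\to\infty$ gives $1\le1-P(\Sigma_n\to\infty)$, a contradiction. ∎
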